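# The Wasserstein gradient flow is exponentially hard to follow, even toward nearly Gaussian targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference in the Wasserstein geometry is built on the gradient flow of the Kullback–Leibler divergence. Restricted to Gaussians, this flow leads to efficient algorithms, and much recent work tries to follow the unrestricted flow with richer models. We prove that this is intractable even under the strongest convexity assumptions. For every $\kappa>1$, there are targets on $\mathbb R^d$ with condition number at most $\kappa$ for which the flow from a Gaussian passes through a distribution whose density, score and entropy each require $2^{\Omega(d)}$ queries to the potential. The density and score bounds allow unlimited training, and superpolynomial versions hold for explicit potentials if one-way functions exist. Starting from the optimal Gaussian approximation does not remove the obstruction: we obtain $2^{d^{\Omega(1)}}$ queries at polynomial condition number and, assuming exponentially secure local pseudorandom generators, circuit size $2^{\Omega(d)}$ at constant condition number. The results follow from a universality theorem: a strongly convex potential can steer the flow through the noisy output of any prescribed generator.

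## 1 Introduction

Variational inference (VI) replaces a target $\pi\propto e^{-V}$ on $\mathbb R^d$ by a tractable distribution. What distinguishes it from Markov chain Monte Carlo is that the approximation comes with a density, so that one can evaluate and optimize the objective

$$\mathcal F(\mu)=\mathcal E_V(\mu)+\mathscr H(\mu),\qquad \mathcal E_V(\mu)=\int V\,d\mu,\quad \mathscr H(\mu)=\int\log\mu\,d\mu .$$

The gradient flow of $\mathcal F$ in the Wasserstein space is the Fokker–Planck equation (Jordan et al., 1998)

$$\partial_t\mu_t=\operatorname{div}\big(\mu_t(\nabla V+\nabla\log\mu_t)\big).\tag{1}$$

For strongly convex $V$, it converges to $\pi$ at a dimension-free exponential rate.

Lambert et al. (2022) and Diao et al. (2023) obtain implementable algorithms by restricting (1) to the Bures–Wasserstein (BW) manifold of Gaussians. Luu et al. (2025) reduce the variance of these algorithms. They motivate the restriction by the cost of the proximal step in the full space, and list the Gaussian family among the remaining limitations. Other works aim at (1) itself, through neural proximal steps (Mokrov et al., 2021; Alvarez-Melis et al., 2022) or learned velocity fields (Shen et al., 2022; Boffi & Vanden-Eijnden, 2023).

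The question behind both lines of work is whether some tractable family can follow the unrestricted flow in high dimension. For well-conditioned log-concave targets, one might expect so. Both endpoints have simple densities, the objective is geodesically convex, and every $\mu_t$ is easy to sample. We show that the answer is no, whatever the family, the discretization or the training method.

**Contributions.**

- **Thm. 1.** The flow toward a nearly quadratic potential can be made to pass close to a prescribed distribution convolved with Gaussian noise. At a larger condition number, the same is true of the flow started at the optimal Gaussian.
- **Thm. 2.** Approximating the density or the score of $\mu_t$ requires exponentially many queries to $V$, even after unlimited training.
- **Thm. 3.** Exponentially many queries are also needed to estimate $\mathcal F(\mu_t)$, or to sample approximately from $\mu_t$ while reporting the density of one's own samples.
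- **Thm. 4.** Under cryptographic assumptions, density and score remain hard for explicit potentials. With local generators, the condition number and the time horizon are constants.

To our knowledge, no superpolynomial lower bound was known for the density, score or entropy of (1) with a convex potential.

## 2 Background

We write $\gamma_n$ for the standard Gaussian on $\mathbb R^n$ and for its density, $|\cdot|$ for the Euclidean norm, and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$.

### 2.1 Wasserstein and Bures–Wasserstein gradient flows

For smooth $V$ with bounded Hessian, the solution of (1) is the law of the Langevin diffusion $dX_s=-\nabla V(X_s)ds+\sqrt2\,dB_s$. It has a smooth positive density. We denote by $\hat\pi$ the minimizer of $\mathcal F$ over Gaussians, and use four standard facts.

**(F1) Synchronous coupling.** Let $V$ be convex, and let $\bar\mu_s$ be the law of the Langevin diffusion for a time-dependent potential $\bar V_s$. Then

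$$W_2(\mu_t,\bar\mu_t)\le W_2(\mu_0,\bar\mu_0)+\int_0^t\|\nabla V-\nabla\bar V_s\|_{L^2(\bar\mu_s)}\,ds .$$

**(F2) Girsanov's theorem with a shift** (see Wang, 2014). On $[t_0,t]$ let $Y_s=X_s+\varphi(s)\Delta$, where $\varphi$ is affine and $\Delta$ is square integrable and determined at time $t_0$. Let $\tilde\mu_t$ be the flow for a potential $\bar V$ with Lipschitz gradient, started from the law of $Y_{t_0}$. Then

$$D_{\rm KL}(\operatorname{Law}Y_t\,\|\,\tilde\mu_t)\le\frac14\int_{t_0}^t\mathbb E\big|\varphi'\Delta+\nabla\bar V(Y_s)-\nabla V(X_s)\big|^2ds .$$

**(F3) BW geometry** (Lambert et al., 2022). The BW gradient of $\mathcal E_V$ at a Gaussian $\mu$ is an orthogonal projection of $\nabla V$ in $L^2(\mu)$. The BW gradient of $\mathcal F$ vanishes at $\mu=\mathcal N(m,\Sigma)$ if $\mathbb E_\mu\nabla V=0$ and $\mathbb E_\mu\nabla^2V=\Sigma^{-1}$. If $\nabla^2V\succeq\alpha I$, then $W_2(\mu,\hat\pi)\le\frac2\alpha\|\nabla_{\rm BW}\mathcal F(\mu)\|_{L^2(\mu)}$.

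**(F4) Change of measure.** For every event $E$,

$$\mu(E)\log(1/P(E))\le D_{\rm KL}(\mu\|P)+\log2 .$$

### 2.2 Computational models

A *query* at a point returns $V$ and all its derivatives there. Algorithms may be randomized, and computation between queries is free. We consider three ways of representing a distribution. Below, $n\le d$ is the size parameter of the hard instance.

- A *density evaluator* for a probability density $q$, with tolerance $\tau$, returns $\log q(X)$ within $\tau$ with probability at least $2/3$, for each input with $|X|\le2^n$.
- A *score evaluator* maps a point $X$ to a vector $\hat h(X)$.
- A *self-evaluating sampler* first trains, and then outputs a pair $(X,\hat l)$. Conditionally on the training, $X$ has some density $q$, and $|\hat l-\log q(X)|\le\tau$.

For explicit potentials, evaluators are Boolean circuits acting on a finite-precision encoding of $X$ and on random bits. These include finite-precision neural networks.

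Let $G:\{\pm1\}^k\to\{\pm1\}^n$. The *advantage* of a test $\mathcal T$ is $\mathbb P(\mathcal T(G(S))=1)-\mathbb P(\mathcal T(u)=1)$, for uniform $S$ and $u$. If one-way functions secure against polynomial-size circuits exist, then for any linear stretch some polynomial-time $G$ gives all such circuits negligible advantage (Håstad et al., 1999).

Call $G$ *$r_0$-local* if each output depends on at most $r_0$ inputs and each input affects at most $r_0$ outputs. Only Thm. 4(b) uses the following assumption.

**Assumption L.** For every $c_0\in(0,1)$ there are $r_0$ and $c>0$ such that, for all large $n$, some $r_0$-local $G:\{\pm1\}^{\lfloor c_0n\rfloor}\to\{\pm1\}^n$ gives every circuit of size $2^{cn}$ advantage at most $2^{-cn}$.

The usual candidate is Goldreich's (2000) construction on a bounded-degree expander. See Applebaum (2017) for exponentially secure local generators.

## 3 Programming the Wasserstein gradient flow

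Call a smooth map $g:\mathbb R^k\to[-1,1]^n$ *$L$-regular* if

1. $\partial_ig(x)=0$ whenever $|x_i|\ge1$;
2. every row and every column of its Jacobian has $\ell_1$ norm at most $L$;
3. $\|\sum_jv_j\nabla^2g_j\|_{\rm op}\le L\max_j|v_j|$ for all $v$.

The second condition makes $g$ $L$-Lipschitz. We want the flow to compute $g$ on a random seed and then forget the seed. Strong convexity contracts all directions, but it allows slightly different rates, and over a logarithmic time these produce polynomial ratios of scales.

We use a seed block $x\in\mathbb R^k$ and an output block $y\in\mathbb R^n$, with $k\le n$ and $z=(x,y)$. There are three phases.

1. *Clear.* Contract $y$ faster than $x$.
2. *Write.* Push $y$ in the direction given by $g$. Since $x$ is now much larger than $y$, the force has a small Hessian and barely moves $x$.
3. *Erase.* Contract $x$ faster than $y$, so that the Brownian noise hides the seed while the output remains visible.

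We treat two settings together: **(N)**, a nearly Gaussian target, and **(O)**, a start at the optimal Gaussian.

**The time-dependent potential.** Fix $\delta\in(0,1/10]$, $L\ge2$ and $\varepsilon\in(0,1)$. For a sufficiently large $C_0=C_0(\delta)$, set

$$K=\frac{C_0L}{\varepsilon},\quad \ell=\frac{2\log K}{\delta},\quad t_1=\ell+3,\quad T=3\ell+5,\quad M=e^{T-t_1},\quad\sigma=Ke^T .$$

Let $b\le2$ be a smooth probability density supported in $[0,1]$, and let $\omega=\mathbf 1_{[0,\ell]}*b$. Put $p_*=1$ in (N) and $p_*=\sigma^{-2}$ in (O). The contraction rates of $x$ and $y$ are

$$p(s)=p_0(s)+\delta\,\omega(s-t_1-1),\qquad r(s)=p_0(s)+\delta\,\omega(s-2),$$

where $p_0(s)=p_*+(1-p_*)\int_{-\infty}^{s-1}b$. Let $\lambda(s)=\sigma\exp(-\int_0^sp)$.

Fix a smooth $\psi$ with $\psi(v)=v$ on $[-4,4]$, $0\le\psi'\le1$, $|\psi''|\le\delta/10$ and $\psi'$ compactly supported. Define

$$\Psi(s,z)=M^2e^{t_1+1-s}\,b(s-t_1)\sum_{j=1}^n\psi(y_j/M)\,g_j(x/\lambda(s)),$$

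$$U_s(z)=\tfrac12p(s)|x|^2+\tfrac12r(s)|y|^2-\Psi(s,z).$$

**Removing the time dependence.** A third block $w\in\mathbb R^D$ relaxes under its own potential $V_0$, and a statistic $\theta(w)$ reads off the elapsed time. We first truncate the quadratic terms. Let $R=\sigma^4$, and take a smooth even $\phi$ with

$$\phi(v)=v^2/2\ \text{ on }[-1,1],\qquad -p_*/4\le\phi''\le1,\qquad 0\le\phi'\le2\ \text{ on }[0,\infty),\qquad \sup\phi=O(1/p_*).$$

Set

$$H(s,z)=(p(s)-p_*)\sum_iR^2\phi(x_i/R)+(r(s)-p_*)\sum_jR^2\phi(y_j/R)-\Psi(s,z),$$

$$V(w,z)=V_0(w)+\tfrac12p_*|z|^2+H(\theta(w),z).\tag{2}$$

It remains to specify the clock. Let $\iota=\sigma^{-13}$.

In **(N)**, take $D=1$, $w_*=\sigma^{16}\sqrt n$, and

$$V_0(w)=\tfrac12(w-w_*)^2,\qquad\theta(w)=\vartheta(1-w/w_*).$$

Here $\vartheta$ is smooth, equals $-\log v$ on $[e^{-T-2},1]$, and satisfies $|\vartheta'|,|\vartheta''|\le\sigma^2$.

In **(O)**, the clock is driven by the mismatch between a product measure and its best Gaussian approximation. Let $f(v)=\frac1{12}\big(\cos v-\frac14e^{3/2}\cos2v\big)$. Then $|f''|\le\frac12$ and $\mathbb E_{\gamma_1}f'=\mathbb E_{\gamma_1}f''=0$. Take $D=n\lceil\iota^{-12}\rceil$ and

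$$V_0(w)=\sum_{i=1}^D\Big(\tfrac12(\iota w_i)^2+f(\iota w_i)\Big),\qquad \theta(w)=\frac{\mathbb E_{\gamma_1}f-D^{-1}\sum_if(\iota w_i)}{\iota^2\,\mathbb E_{\gamma_1}(f')^2}.$$

## 4 Theory

We first check that the three phases work as intended. Throughout, $Z\sim\gamma_n$ is independent noise.

**Lemma 1.** Let $z_s$ be the Langevin diffusion for $U_s$ with $z_0\sim\mathcal N(0,\sigma^2I)$, and let $\xi\sim\gamma_k$. With $C$ depending only on $\delta$,

$$W_2\big(\operatorname{Law}z_T,\ \gamma_k\otimes\operatorname{Law}(e\,g(\xi)+Z)\big)\le CL\sqrt n/K .$$

Moreover, every coordinate of $z_s$ has fourth moment at most $C\sigma^4$, for all $s\ge0$.

The proof is in Appendix A.1. The next theorem transfers this to the fixed potential (2) and strengthens the distance.

**Theorem 1 (Universality).** There is $C=C(\delta)$ such that the following holds with $A=(L/\varepsilon)^C$. Let $g$ be $L$-regular, and let $u$ be a random vector with $W_2(\operatorname{Law}u,g_\#\gamma_k)\le\varepsilon\sqrt n$. The potential (2) is smooth, with these properties.

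- In **(N)**: $d=n+k+1$, $(1-2\delta)I\preceq\nabla^2V\preceq(1+2\delta)I$, $|\arg\min V|\le A\sqrt d$ and $\sigma\le A$. We start the flow at $\mu_0=\mathcal N(0,\sigma^2I)$.
- In **(O)**: $d\le An$ and $A^{-1}I\preceq\nabla^2V\preceq2I$. We start the flow at $\mu_0=\hat\pi$.

In both settings $T\le\log A$, and for all $t\in[T+1,T+2]$,

$$W_2^2(\mu_t,P_t)+D_{\rm KL}(\mu_t\|P_t)\le C\varepsilon^2n,\qquad P_t=\nu_t\otimes\operatorname{Law}(au+Z),\quad a=e^{T+1-t}.\tag{3}$$

The density $\nu_t$ of the blocks $(w,x)$ does not depend on $g$ or $u$.

The proof is in Appendix A.2.

For the lower bounds, let $k=\lfloor c_0n\rfloor$, where $c_0$ is a small absolute constant fixed in Appendix A.3. Take a smooth even $\chi:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$. For any $G:\{\pm1\}^k\to\{\pm1\}^n$, the map

$$g(x)=G(\operatorname{sign}x)\prod_i\chi(n^3x_i)$$

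is $O(n^8)$-regular. It differs from $G(\operatorname{sign}x)$ on a set of Gaussian measure at most $n^{-2}$. So Thm. 1 applies with $u=G(S)$ and $\varepsilon=1/n$.

Call the resulting potential $V_G$. A query to $V_G$ can be answered from one value of $G$. Here $A=n^{O(1)}$, so **$n=\Theta(d)$ in (N), and $n=d^{\Omega(1)}$ in (O)**.

**Theorem 2 (Density and score).** There is $c>0$ such that the following holds in either setting. Fix $t\in[T+1,T+2]$ and any collection of at most $2^{2^{cn}}$ algorithms, each making at most $2^{cn}$ queries. With probability $1-o(1)$ over a uniformly random $G$, the flow for $V_G$ satisfies both of the following.

(a) If a member of the collection is a density evaluator for some $q$, with tolerance $cn$, then

$$\operatorname{TV}(\mu_t,q)\ge1-O(1/n)\qquad\text{and}\qquad D_{\rm KL}(\mu_t\|q)\ge cn .$$

(b) Every score evaluator $\hat h$ in the collection has

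$$\mathbb E_{X\sim\mu_t}|\hat h(X)-\nabla\log\mu_t(X)|^2\ge cn .$$

The proof is in Appendix A.4.

**Remark 1.** The member of the collection may be chosen with full knowledge of $V_G$. The theorem therefore covers models with $2^{cn}$ parameter bits, trained with unlimited resources, that also query $V$ when evaluated. It covers unnormalized models too, because the normalizing constant can be stored as a parameter. The true score has squared $L^2(\mu_t)$ norm at most $9d/2$ by (7), so in (N) the error in (b) is a constant fraction of it.

**Remark 2.** Rescaling (N) by $\sigma$ gives $\mu_0=\mathcal N(0,I)$ and a Hessian within a factor $1\pm2\delta$ of $\sigma^2I$. This is the scaling of a posterior with polynomially many observations, approached from a standard prior.

To evaluate its objective, a variational method needs the density only at its own samples. This is also hard, provided that training queries are counted.

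**Theorem 3 (Self-evaluating samplers and the objective).** There is $c>0$ such that the following holds for large $n$ and $t\in[T+1,T+2]$. Consider algorithms that know the construction, access $G$ only through $V_G$, and make at most $2^{cn}$ queries in total.

(a) In either setting, every self-evaluating sampler with tolerance $cn$ has $\mathbb E\operatorname{TV}(q,\mu_t)\ge1/3$ for some $G$.

(b) In (N), no algorithm estimates $\mathscr H(\mu_t)$ within $cn$ with probability $2/3$ for every $G$. The same holds for $\mathcal F(\mu_t)$.

The proof is in Appendix A.5. Finally, the hardness does not depend on hiding the potential behind an oracle.

**Theorem 4 (Explicit potentials).** The following hold in either setting, for all large $n$ and all $t\in[T+1,T+2]$.

(a) Suppose one-way functions secure against polynomial-size circuits exist. Then there are $c>0$ and potentials $V_G$, computable with their first two derivatives to inverse-polynomial accuracy in polynomial time, with these properties. Every polynomial-size density evaluator with tolerance $cn$ has $\operatorname{TV}(\mu_t,q)\ge0.99$ and $D_{\rm KL}(\mu_t\|q)\ge cn$. Every polynomial-size score evaluator has mean squared error at least $cn$.

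(b) Under Assumption L, there are potentials of the form (2), built from a local generator, for which $A=O(1)$. Thus $d=\Theta(n)$, and the condition number, $\sigma$ and $T$ are bounded independently of $d$. For some $c>0$, the conclusions of (a) hold for all evaluators of size at most $2^{cd}$.

The proof is in Appendix A.6.

## 5 Discussion

The theory of Gaussian VI gives polynomial complexity on every instance above (Diao et al., 2023; Kim et al., 2026), and Park et al. (2026) study acceleration and its limits in that family. Sampling from a well-conditioned log-concave target with known mode takes only $d^{o(1)}$ queries (OpenAI, 2026). Convergence analyses of proximal schemes in the full Wasserstein space assume that the steps are solved exactly or to a given accuracy (Salim et al., 2020; Di Marino et al., 2025). Our bounds concern the curve that these schemes approximate. They therefore apply to any scheme whose iterates have evaluable densities and approach that curve in total variation.

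Expectations under $\mu_t$ solve a backward Kolmogorov equation, for which Monte Carlo methods and neural networks avoid the curse of dimensionality (Jentzen et al., 2021). Thms. 2 and 4 show that the forward equation, measured in $L^1$, does suffer from it.

The distinction between generating and evaluating a distribution goes back to Kearns et al. (1994). Pseudorandomness and planted problems have given hardness results for generative adversarial networks (Chen et al., 2022), score estimation (Song, 2024), denoising diffusions (Montanari & Vu, 2025) and diffusion posterior sampling (Gupta et al., 2024). Our reduction from a noisy pseudorandom string is in the same spirit. In those works the hard structure is placed in the data distribution. The new ingredient here is Thm. 1, which makes it appear between a Gaussian and a strongly log-concave target. The write-and-erase protocol is inspired by the thermodynamics of computation (Bennett, 1982). Security of random functions against advice is known (Coretti et al., 2018), and we include a short proof by the repeated-game method used by Chung et al. (2020).

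The results have three limits. They are worst-case statements about the path, and do not say that approximating $\pi$ is hard. They do not exclude density models that are close to $\mu_t$ only in $W_2$. Finally, the unconditional bounds use a polynomial initial scale in (N) and a polynomial condition number in (O). The version with constant parameters relies on Assumption L.

## 6 Conclusion

Strong convexity makes the Wasserstein gradient flow converge quickly, but it does not keep the flow tractable along the way. A variational method with polynomial worst-case cost must therefore leave this flow, as Bures–Wasserstein methods do. Extensions beyond Gaussians should be judged by their progress toward the target, since fidelity to the unrestricted flow is unattainable in general.

## Appendix A: Theory

In A.1 and A.2, $C$ denotes constants that depend only on $\delta$ and the fixed cutoff functions. We take $C_0$ large compared with them. Note that $L\le K\le M\le\sigma$.

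### A.1 Proof of Lemma 1

Let $\xi=x_0/\sigma$. Variation of constants gives

$$x_s=\lambda(s)\xi+\zeta^x_s+F^x_s,\qquad y_s=e^{-\int_0^sr}y_0+\zeta^y_s+F^y_s,$$

where $\zeta$ is the stochastic convolution and $F$ is the contribution of $\nabla\Psi$.

The vector $\zeta_s$ is Gaussian and independent of $z_0$, and its coordinates are independent. Their variances solve $v'=2-2pv$ or $v'=2-2rv$ from $v(0)=0$. Both rates are at least $1$ after time $2$, so the variances are at most $4$. Since $p=r=1$ on $[T-\ell,T]$, the variances at time $T$ are within $C/K$ of $1$.

Each term $\delta\omega$ integrates to $2\log K$, and $s-2\le\int_0^sp_0\le s$. Hence on the writing interval $[t_1,t_1+1]$,

$$e^{-1}KM\le\lambda(s)\le e^2KM,\qquad \sigma e^{-\int_0^sr}\le e^2M/K .$$

At time $T$, both $\lambda(T)$ and $\sigma e^{-\int_0^Tr}$ are at most $e^2/K$.

*The seed block.* By the column bound on the Jacobian, each coordinate of $\nabla_x\Psi$ is at most $CM^2L/\lambda\le C\lambda L/K^2$ in absolute value. It vanishes outside the writing interval. As $F_s^x=\lambda(s)\int_0^s\nabla_x\Psi/\lambda$, every coordinate of $F^x_s$ is bounded by $C\lambda(s)L/K^2$. It follows that $\|x_T-\zeta_T^x\|\le C\sqrt n/K$. On the writing interval, we also get

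$$\|g(x_s/\lambda(s))-g(\xi)\|\le L\cdot CL\sqrt n/K^2\le CL\sqrt n/K .$$

*The output block.* Since $r=1$ after time $t_1$, for $s\ge t_1$ we have

$$F^y_{s,j}=Me^{t_1+1-s}\int_{t_1}^sb(s'-t_1)\,\psi'(y_{s',j}/M)\,g_j(x_{s'}/\lambda(s'))\,ds' .$$

In particular, $|F^y_{s,j}|\le eM$. On the writing interval, $\psi'(y_{s,j}/M)\ne1$ therefore requires $|y_{s,j}-F^y_{s,j}|>M$. By Chebyshev's inequality, this has probability at most $C/K^2$.

The prefactor equals $e$ at $s=T$, so $\|F_T^y-e\,g(\xi)\|\le CL\sqrt n/K$. Thus $z_T$ is within $CL\sqrt n/K$ in $L^2$ of $(0,e\,g(\xi))+\zeta_T$. Normalizing the variances of $\zeta_T$ proves the first claim. The fourth-moment bound follows from the coordinatewise bounds on $F$. ∎

### A.2 Proof of Theorem 1

**Step 1: bounds on $H$.** The $yy$ block of $\nabla_z^2\Psi$ has norm at most $2e\delta/10$. The other blocks have norm at most $CL/K$. Hence $\|\nabla^2_z\Psi\|_{\rm op}\le\delta$. By the first regularity condition and the compact support of $\psi'$, its rows and columns vanish at coordinates with $|z_i|>R$.

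The remaining part of $p_*I+\nabla_z^2H$ is diagonal. Its entries lie in $[1-\delta,1+\delta]$ in (N) and in $[p_*/2,1+\delta]$ in (O). On the writing interval they are at most $1$, and equal $1$ at coordinates with $|z_i|\le R$. Therefore, for all $s\in\mathbb R$,

$$p_*I+\nabla_z^2H\preceq(1+\delta)I,\qquad p_*I+\nabla_z^2H\succeq\begin{cases}(1-\delta)I&\text{in (N)},\\ \tfrac12p_*I&\text{in (O)}.\end{cases}\tag{4}$$

Differentiating $g(x/\lambda(s))$ in $s$ produces factors $x_i/\lambda(s)$, but only for coordinates with $|x_i|\le\lambda(s)$. Using regularity, $R^2\sup\phi\le C\sigma^{10}$ and $M^2L\le\sigma^3$, we obtain

$$|\partial_sH|,\ |\partial_s^2H|\le\sigma^{11}n,\qquad|\nabla_zH|,\ |\partial_s\nabla_zH|\le\sigma^{11}\sqrt n.\tag{5}$$

**Step 2: the clock.** Put $\alpha_0=1$ in (N) and $\alpha_0=\iota^2/2$ in (O), so that $\alpha_0I\preceq\nabla^2V_0\preceq I$. Let $w_s$ be the Langevin diffusion for $V_0$ alone, started from $\mathcal N(0,\sigma^2)$ in (N) and from $\mathcal N(0,\iota^{-2}I)$ in (O). We claim that

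$$|\nabla\theta|\le\frac{\iota\alpha_0}{\sqrt n},\qquad\|\nabla^2\theta\|_{\rm op}\le\frac{\iota\alpha_0}{n},\qquad\|\theta(w_s)-s\|\le\iota\quad(0\le s\le T+2).\tag{6}$$

In (N), $1-w_s/w_*$ has mean $e^{-s}$ and standard deviation at most $\sigma/w_*$. All three bounds follow from $|\vartheta'|,|\vartheta''|\le\sigma^2$.

In (O), $|\nabla\theta|\le C/(\iota\sqrt D)$ and $\|\nabla^2\theta\|_{\rm op}\le C/D$, which gives the first two bounds. The variables $\iota w_{s,i}$ are independent diffusions with generator $\mathcal L=\partial^2-(v+f')\partial$, started from $\gamma_1$ and run for time $\iota^2s\le1$. Gaussian integration by parts gives $\mathbb E_{\gamma_1}\mathcal Lf=-\mathbb E_{\gamma_1}(f')^2$. Also $|\mathcal L^2f(v)|\le C(1+v^2)$. Two applications of Dynkin's formula yield

$$|\mathbb E\theta(w_s)-s|\le C\iota^2s^2 .$$

By independence, $\operatorname{Var}\theta(w_s)\le C\iota^{-4}/D\le C\iota^8$. This proves (6).

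**Step 3: the Hessian of $V$.** By (5) and (6), the terms of $\nabla^2V$ that contain derivatives of $\theta$ have total norm at most $3\sigma^{11}\iota\alpha_0\le\delta\alpha_0$. Together with (4), this gives the stated bounds in (N), and $\frac12\alpha_0I\preceq\nabla^2V\preceq2I$ in (O).

In (N), $|\nabla V(w_*,0)|\le2\sigma^{11}\sqrt n$, and strong convexity bounds the minimizer. Since $\sigma=e^5K^{1+6/\delta}$, all the size bounds in the theorem hold with $A$ a power of $L/\varepsilon$ whose exponent depends only on $\delta$.

**Step 4: the initial distribution.** Let $\bar\mu_s$ be the law of the independent pair $(w_s,z_s)$ from Step 2 and Lem. 1. It is the flow for $\bar V_s=V_0+U_s$. In (N), $\bar\mu_0=\mu_0$.

In (O), $\bar\mu_0$ satisfies the stationarity conditions in (F3) for $V^0=V_0+\frac12p_*|z|^2$. The field $\nabla(V-V^0)$ is bounded by $2\sigma^{11}\sqrt n$ and vanishes on $\{\theta<1\}$. By Step 2, $\bar\mu_0(\theta\ge1)\le C\iota^8$. So (F3) gives

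$$W_2(\hat\pi,\bar\mu_0)\le C\iota^{-2}\cdot\sigma^{11}\sqrt n\cdot\iota^4\le\varepsilon\sqrt n .$$

**Step 5: Wasserstein error.** The difference $\nabla V-\nabla\bar V_s$ has three parts:

- the force $\partial_sH\,\nabla\theta$ on the clock, of norm at most $\sigma^{11}\iota\sqrt n$;
- the timing error, of norm at most $\sigma^{11}\sqrt n\,|\theta(w)-s|$;
- the truncation error, whose $i$th coordinate is at most $2z_i^2/R$ in absolute value.

By (6) and the fourth moments in Lem. 1, $\|\nabla V-\nabla\bar V_s\|_{L^2(\bar\mu_s)}\le C\sigma^{-2}\sqrt n$ for $s\le T+2$. Then (F1) gives $W_2(\mu_s,\bar\mu_s)\le2\varepsilon\sqrt n$ on this interval.

For $s\ge T$, we have $\bar V_s=\bar V:=V_0+\frac12|z|^2$. Set $\nu_s=\operatorname{Law}(w_s)\otimes\gamma_k$, and define $P_s$ by the formula in (3) for all $s\ge T$. This is a flow for $\bar V$. Lem. 1 and the assumption on $u$ give $W_2(\bar\mu_T,P_T)\le C\varepsilon\sqrt n$. Applying (F1) to $\bar V$ and using the triangle inequality,

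$$W_2(\mu_s,P_s)\le C\varepsilon\sqrt n\qquad(T\le s\le T+2).$$

**Step 6: KL error.** Couple $X_T\sim\mu_T$ optimally with $X_T+\Delta\sim P_T$. Apply (F2) on $[T,t]$ with $\varphi(s)=(t-s)/(t-T)$, so that $Y_t=X_t$. Since $t-T\ge1$ and $\nabla\bar V$ is $1$-Lipschitz,

$$D_{\rm KL}(\mu_t\|P_t)\le\frac14\int_T^t\Big(2\|\Delta\|+\|\nabla(V-\bar V)\|_{L^2(\mu_s)}\Big)^2ds .$$

The field $\nabla(V-\bar V)$ is $3$-Lipschitz. Its norm in $L^2(\mu_s)$ is thus at most $C\sigma^{-2}\sqrt n+3W_2(\mu_s,\bar\mu_s)\le C\varepsilon\sqrt n$. This proves (3). ∎

### A.3 From evaluators to tests

Fix $t\in[T+1,T+2]$, so that $a\in[1/e,1]$. Given $u\in\{\pm1\}^n$, form $X=(X',y)$ with $X'\sim\nu_t$ and $y=au+Z$. Let $\mathbf P$ be the joint law of $u$, $X$ and the algorithm's coins when $u=G(S)$. Let $\mathbf Q$ be the joint law when $u$ is uniform. The laws of $X$ are $P=P_t$ and $Q$, with $y$-marginals $P^y$ and $Q^y$.

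Put $J=\log\big(\gamma_n(Z)/Q^y(y)\big)$. For each fixed $u$, $\mathbb Ee^{-J/2}$ is the $n$th power of the Hellinger affinity between $\mathcal N(a,1)$ and $\frac12\mathcal N(a,1)+\frac12\mathcal N(-a,1)$. This affinity is bounded away from $1$ for $a\in[1/e,1]$. We fix $c_0\in(0,10^{-7}]$ so that

$$\mathbb Ee^{-J/2}\le e^{-4c_0n}.$$

**Lemma 2.** Let $\mu_t$ be a flow from Thm. 1 with $u=G(S)$ and $k=\lfloor c_0n\rfloor$, where $n$ is large. To each evaluator corresponds a test that runs it $O(n)$ times and does not otherwise depend on $G$. Suppose this test has advantage at most $\beta$, where $e^{-c_0n}\le\beta<1/5$, and that

$$\eta:=\frac{D_{\rm KL}(\mu_t\|P)+\log2}{\log(1/(5\beta))}\le10^{-8}.$$

(a) For a density evaluator with tolerance $c_0n$, $\operatorname{TV}(\mu_t,q)\ge1-\eta-e^{-2c_0n}$ and $D_{\rm KL}(\mu_t\|q)\ge c_0n$.

(b) For a score evaluator, the mean squared error under $\mu_t$ is at least $10^{-6}n$.

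*Proof of (a).* Let $\hat l$ be the median of $O(n)$ runs at $X$. Under both $\mathbf P$ and $\mathbf Q$, it misses the tolerance with probability at most $e^{-c_0n}$. This includes the event $|X|>2^n$, which is rare because $\mathbb E|X|^2\le n^{O(1)}$.

The test accepts if $\hat l>\log Q(X)+2c_0n$. Markov's inequality gives $Q(q/Q>e^{c_0n})\le e^{-c_0n}$, so the acceptance probability under $\mathbf Q$ is at most $2e^{-c_0n}$. By the bound on the advantage,

$$P(q/Q>e^{3c_0n})\le3e^{-c_0n}+\beta .$$

On the other hand, $P(X)/Q(X)\ge2^{-k}e^J$ holds $\mathbf P$-almost surely, and $\mathbf P(J<6c_0n)\le e^{-c_0n}$. So the set $E=\{q\le e^{-2c_0n}P\}$ satisfies $P(E^c)\le5\beta$.

By (F4), $\mu_t(E)\ge1-\eta$. By definition, $q(E)\le e^{-2c_0n}$. This proves the total variation bound. Applying (F4) to $\mu_t$, $q$ and $E$ proves the KL bound.

*Proof of (b).* We first bound the true score. Apply (F2) on $[t-1,t]$ with $\bar V=V$, $\varphi(s)=s-t+1$, and $\Delta$ equal to $v$ times the $j$th basis vector. This gives $D_{\rm KL}(\mu_t(\cdot-\Delta)\|\mu_t)\le9v^2/4$. Write the divergence as the $\mu_t$-integral of the nonnegative function $\varrho\log\varrho-\varrho+1$ of the density ratio $\varrho$. Dividing by $v^2$ and applying Fatou's lemma as $v\to0$ gives

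$$\mathbb E_{\mu_t}(\partial_j\log\mu_t)^2\le9/2 .\tag{7}$$

Let $h=\nabla_y\log\mu_t$, and keep only the $y$-components of $\hat h$. Then $\|h\|\le3\sqrt n$. We may assume $\|\hat h\|\le4\sqrt n$, since otherwise the claim holds.

The test accepts if

$$\langle\hat h(X),\,u-\tanh(ay)\rangle>10^{-3}\sqrt n\,|\hat h(X)| .$$

Let $\hat u(y)$ be a point in the range of $G$ minimizing $|y-a\hat u|$. Consider three events.

1. *The test accepts.* Under $\mathbf Q$, given $X$ and the coins, the $u_j$ are independent signs with means $\tanh(ay_j)$. Hoeffding's inequality bounds the probability by $e^{-10^{-6}n/2}$. Under $\mathbf P$, it is therefore at most $2\beta$.
2. *$|\hat u-u|^2>0.01n$.* A fixed $u'$ is at least as close as $u$ with probability at most $e^{-a^2|u'-u|^2/8}$. A union bound gives probability at most $2^ke^{-a^2n/800}\le\beta$.
3. *$\sum_j\operatorname{sech}^2(ay_j)<0.035n$.* If $|Z_j|\le1$, the $j$th term is at least $\operatorname{sech}^22>0.07$. By Hoeffding's inequality, this holds for at least half of the indices except with probability $e^{-0.06n}\le\beta$.

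Now draw $X\sim\mu_t$, and draw $u$ and the coins from their conditional law given $X$ under $\mathbf P$. This joint law has divergence $D_{\rm KL}(\mu_t\|P)$ from $\mathbf P$. By (F4), the union of the three events has probability at most $\eta$ under it. All remaining expectations refer to this law.

Let $\Xi(y)=\mathbb E[u\mid y]-\tanh(ay)$. It satisfies $|\Xi|\le2\sqrt n$ and has bounded derivatives, with $\nabla_y\mathbb E[u\mid y]=a\operatorname{Cov}(u\mid y)$. Also

$$\mathbb E\operatorname{Tr}\operatorname{Cov}(u\mid y)\le\mathbb E|\hat u-u|^2\le(0.01+4\eta)n .$$

Integration by parts then gives

$$\mathbb E\langle h,\Xi\rangle=a\,\mathbb E\Big[\sum_j\operatorname{sech}^2(ay_j)-\operatorname{Tr}\operatorname{Cov}(u\mid y)\Big]\ge0.008n .$$

In contrast, splitting on acceptance of the test and using the Cauchy–Schwarz inequality,

$$\mathbb E\langle\hat h,\Xi\rangle=\mathbb E\langle\hat h,u-\tanh(ay)\rangle\le(10^{-3}+2\sqrt\eta)\sqrt n\,\|\hat h\|\le0.005n .$$

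Hence $2\sqrt n\,\|h-\hat h\|\ge0.003n$, which proves (b). ∎

### A.4 Proof of Theorem 2

Let $N=2^k$. Fix a test that makes at most $N^{1/5}-1$ queries to $G$, and let $\operatorname{adv}(G)$ be its advantage. In one *game*, a fair coin decides whether the test receives $G(S)$ or a uniform string. The test wins by identifying the case, which happens with probability $(1+\operatorname{adv}(G))/2$.

Play $m=\lfloor N^{1/2}\rfloor$ independent games with the same uniformly random $G$, and condition on the transcripts of the earlier games. The unrevealed entries of $G$ remain independent and uniform. Couple the two cases of the next game as follows. Draw a uniform $u$ and an independent $S$, and in the pseudorandom case set $G(S)=u$ if that entry is unrevealed. The two runs agree unless $S$ was revealed earlier or is queried in the uniform case. This has probability at most $mN^{1/5}/N\le N^{-3/10}$.

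Multiplying the conditional winning probabilities gives

$$\mathbb E_G(1+\operatorname{adv}(G))^m\le(1+N^{-3/10})^m .$$

By Markov's inequality, for large $N$,

$$\mathbb P_G\big(\operatorname{adv}(G)>N^{-1/5}\big)\le\exp(-N^{3/10}/4).$$

Take $c=c_0/10$. Each algorithm in the collection yields at most two tests in Lem. 2, and each test respects the query budget above. By a union bound, with probability $1-o(1)$ all these tests have advantage at most $\beta=N^{-1/5}$. Thm. 1 with $\varepsilon=1/n$ gives $D_{\rm KL}(\mu_t\|P_t)=o(1)$, so $\eta=O(1/n)$. Lem. 2 completes the proof. ∎

### A.5 Proof of Theorem 3

Consider two hypotheses. Under $\mathsf H_0$, $G$ is uniformly random. Under $\mathsf H_1$, it is a composition of independent uniformly random maps

$$\{\pm1\}^k\to\{\pm1\}^{\lfloor k/2\rfloor}\to\{\pm1\}^n .$$

Until two distinct queries collide under the first map, the answers have the same law under both hypotheses. For $c=c_0/20$, an algorithm with $2^{cn}+n^{O(1)}$ queries therefore identifies a uniformly chosen hypothesis with probability at most $\frac12+o(1)$.

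Let $\Gamma=\log\big(P^y(y)/\gamma_n(Z)\big)$, where $y=aG(S)+Z$. Under $\mathsf H_0$, we have $\Gamma\ge-k\log2$. The values of $G$ at seeds other than $S$ are independent of $(G(S),Z)$. Jensen's inequality and $\log(1+v)\le\sqrt v$ give

$$0\le\mathbb E[\Gamma+k\log2]\le\mathbb E\log(1+2^ke^{-J})\le2^{k/2}e^{-4c_0n}=o(1).\tag{8}$$

Under $\mathsf H_1$, the vector $u=G(S)$ takes at most $2^{k/2}$ values, and $e^\Gamma$ is at least the probability of the realized value. For every such $G$,

$$\mathbb E\Gamma\ge-\tfrac k2\log2,\qquad \mathbf P\big(\Gamma<-\tfrac k2\log2-\sqrt n\big)\le e^{-\sqrt n}.\tag{9}$$

*Part (a).* Under $P_t$,

$$\log P_t(X)-\log\nu_t(X')=\Gamma+\log\gamma_n(Z),$$

and $\log\gamma_n(Z)$ has mean $\mathscr H(\gamma_n)$ and variance $n/2$. Compare this quantity with the threshold $\mathscr H(\gamma_n)-\frac34k\log2$. By (8) and (9), with probability $1-o(1)$ it lies at least $k/10$ below the threshold under $\mathsf H_0$, and at least $k/10$ above it under $\mathsf H_1$.

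Suppose $\mathbb E\operatorname{TV}(q,\mu_t)<1/3$ for every $G$. By (3) and Pinsker's inequality, the measure $\min(q,P_t)$ has expected mass at least $\frac23-o(1)$. At most $2e^{-\sqrt n}$ of this mass lies where $|\log(q/P_t)|>\sqrt n$. Since $cn+\sqrt n<k/10$, comparing $\hat l-\log\nu_t(X')$ with the threshold identifies the hypothesis with probability at least $\frac23-o(1)$. This is a contradiction.

*Part (b).* In (N), $\nu_t$ is Gaussian with covariance at least $I$. So $\nabla\log P_t$ is the sum of a $1$-Lipschitz affine field, with $L^2(P_t)$ norm $O(\sqrt n)$, and a field bounded by $\sqrt n$. Write $\mathscr H(\mu_t)=D_{\rm KL}(\mu_t\|P_t)+\mathbb E_{\mu_t}\log P_t$, and integrate $\nabla\log P_t$ along an optimal coupling. By (3),

$$|\mathscr H(\mu_t)-\mathscr H(P_t)|\le D_{\rm KL}(\mu_t\|P_t)+O(\sqrt n)\,W_2(\mu_t,P_t)+W_2^2(\mu_t,P_t)=O(1).$$

Moreover, $\mathscr H(P_t)=\mathscr H(\nu_t)+\mathscr H(\gamma_n)+\mathbb E[\Gamma\mid G]$. Under $\mathsf H_0$, (8) shows that the last term is at most $1-k\log2$ with probability $1-o(1)$. Under $\mathsf H_1$, it is at least $-\frac k2\log2$. An estimate of $\mathscr H(\mu_t)$ within $cn+1$, correct with probability $0.6$, would therefore distinguish the hypotheses, which is impossible.

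Finally, Euler–Maruyama simulation and averaging estimate $\mathcal E_V(\mu_t)$ within $1$, with probability $0.99$, from $n^{O(1)}$ queries. This is because $V$ is convex and $2$-smooth, and the horizon and all scales are polynomial. An estimate of $\mathcal F(\mu_t)$ would thus give one of $\mathscr H(\mu_t)$. ∎

### A.6 Proof of Theorem 4

We first turn the tests of Lem. 2 into circuits. Discard the negligible event $|Z|>2^n$. Round the terms of the sum $\log Q^y(y)$ to accuracy $1/n$, and the numbers $\tanh(ay_j)$ to accuracy $10^{-5}$. This moves the first threshold by at most $1$ and the coefficient $10^{-3}$ in the second by at most $10^{-5}$. The proof of Lem. 2 is unchanged, apart from absolute constants multiplying the exponentially small probabilities.

By averaging, we may fix $X'$, $Z$ and the coins without decreasing the advantage. Each $y_j$, and each rounded function of it, is then one of two hard-wired values selected by $u_j$. The test becomes a circuit whose size is polynomial in $n$ and in the size of the evaluator.

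*Part (a).* Let $G$ be a polynomial-time pseudorandom generator. With explicit cutoff functions, formula (2) computes $V_G$ and its first two derivatives as claimed. The advantage is negligible and $D_{\rm KL}(\mu_t\|P_t)=o(1)$, so $\eta\to0$ and Lem. 2 applies.

*Part (b).* Let $G$ be given by Assumption L, and let $\tilde G:[-1,1]^k\to[-1,1]^n$ be its multilinear extension. For $\rho=\varepsilon^2/(4r_0)$, put

$$g(x)=\tilde G\big((\operatorname{sign}(x_i)\,\chi(x_i/\rho))_{i\le k}\big).$$

Each output differs from that of $G(\operatorname{sign}x)$ with Gaussian probability at most $r_0\rho$. Hence $\|g(\xi)-G(\operatorname{sign}\xi)\|^2\le\varepsilon^2n$.

The first and second partial derivatives of $\tilde G$ are bounded by $1$ on the cube. By locality, $g$ is $L$-regular with $L=O(r_0^2/\rho^2)$, independently of $n$. Thm. 1 gives $D_{\rm KL}(\mu_t\|P_t)\le C\varepsilon^2n$, where $C$ does not depend on $\varepsilon$.

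For a small $c'\in(0,c_0]$, evaluators of size at most $2^{c'n}$ yield tests with advantage at most $\beta=e^{-c'n}$. Thus $\eta\le C\varepsilon^2/c'+o(1)$. Choose a constant $\varepsilon$ that makes this less than $10^{-8}$ for large $n$. Then $A=O(1)$ and $d=\Theta(n)$, and Lem. 2 gives the result. ∎
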